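\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\what}{\widehat}
\newcommand{\Tb}{\overline{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{Sharp Training Horizons for Neural Network Classification Two-Sample Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

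\begin{abstract}
We study the two-sample test that trains a neural network by gradient flow to separate two samples of size $n$ and then compares its mean outputs. Khurana, Cheng and Cloninger considered networks whose parameter gradient is bounded and $L_2$-Lipschitz. For sufficiently strong alternatives, they stated that the test is consistent and that its detection times under the null and the alternative differ by a margin that does not grow with $n$. Under the same assumption on the network, we find the exact worst-case time scales for both questions. The detection times are separated by at least $(\log n)/(2L_2)-O_P(1)$, and this is sharp up to the additive term. The power of the test against local alternatives is guaranteed by the neural tangent kernel up to time $(\log n)/(4L_2)$, and this is sharp up to $O(\log\log n)$: for one admissible network the power falls there from $1$ to the significance level. The guarantees do not depend on the number of parameters. They imply that the test, evaluated at dyadic times along one training run, attains minimax separation rates with no logarithmic loss, and that it adapts to unknown smoothness with $n$ replaced by $n/\sqrt{\log\log n}$.
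\end{abstract}

\section{Introduction}

Given samples from densities $p$ and $q$, a two-sample test must decide whether $p=q$. A popular approach for complex data is to train a classifier to tell the samples apart and to compare its outputs on held-out points \cite{LO,CC}. A permutation threshold controls the type I error of such a test however the classifier was obtained. Its power depends on the training run, and it is natural to ask how long that run should last.

Khurana, Cheng and Cloninger \cite{KCC} formulated this question for gradient flow on the squared loss. Their networks output zero at initialization, and their parameter gradients are bounded by $L_1$ and $L_2$-Lipschitz on a ball of radius $R$. They compare the time $t^-(\epsilon)$ that the statistic needs to reach a level $\epsilon$ under an alternative with the time $t^+(\epsilon)$ that it needs under the null. Their main result assumes that $f^*=(p-q)/(p+q)$ has large energy on the leading eigenfunctions of the zero-time neural tangent kernel (NTK). It states that the power tends to one and that $t^+(\epsilon)-t^-(\epsilon)\ge\gamma$, for a margin $\gamma\le\epsilon/(4\sqrt2L_1^2)$. We keep their test and their class of networks and replace both conclusions by sharp ones.

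\subsection{Main Contributions}

Let $n$ be the smallest sample size and let $(\lambda_\ell,u_\ell)$ be the eigenpairs of the zero-time NTK on $L^2(p+q)$. The NTK prediction for the statistic and the effective dimension at time $t$ are
\begin{equation}\label{eq:TN}
\Tb(t)=\sum_\ell(1-e^{-t\lambda_\ell})\ip{f^*}{u_\ell}_{L^2(p+q)}^2,\qquad
N(t)=1+\sum_\ell\frac{t\lambda_\ell}{1+t\lambda_\ell}.
\end{equation}
The paper rests on two technical results.
\begin{enumerate}
\item We approximate the statistic of the trained network by $\Tb(t)$ with a small \emph{relative} error. The bound is independent of the number of parameters. It applies when the trained function consists mostly of noise, and it allows $L_2t$ to grow like $\log n$.
\item We construct an admissible network with $O(n^3)$ parameters that amplifies sampling noise at the largest rate the assumptions permit.
\end{enumerate}
Together they give the following two theorems.

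\begin{theorem}[Informal Sharp Time Separation]
For every admissible network, every alternative with $f^*$ not orthogonal to the range of the NTK, and every sufficiently small $\epsilon>0$,
\[
t^+(\epsilon)-t^-(\epsilon)\ge\frac{\log n}{2L_2}-O_P(1).
\]
For every large $n$ there is an admissible network with $t^+(\epsilon)\le\frac{\log n}{2L_2}+O(1)$ with high probability.
\end{theorem}

\begin{theorem}[Informal Sharp Power Horizon]
For every admissible network and every
\[
t\le\frac{\log n-2\log\log n}{4L_2},
\]
the permutation test at time $t$ detects all local alternatives with $\Tb(t)\ge C\sqrt{N(t)}/n$. The statement is false if $-2\log\log n$ is replaced by $+11\log\log n$.
\end{theorem}

The positive statements are Corollaries \ref{cor:sep} and \ref{cor:horizon}, and the negative ones are Theorem \ref{thm:sharp}. The threshold $\sqrt{N(t)}/n$ leads to optimal rates. For alternatives on the first $k$ eigenfunctions, with a regular spectrum, the required energy is of order $\sqrt k/n$. For eigenvalues $\ell^{-\beta}$ and smoothness $s>1/2$ it is of order $n^{-4s\beta/(4s\beta+1)}$. No test improves either rate (Corollary \ref{cor:rates} and Proposition \ref{prop:lower}).

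\subsection{Structure of the paper}

Section \ref{sec:prev} discusses related work. Section \ref{sec:notation} defines the test and explains where the two time scales come from. Section \ref{sec:dyn} introduces the three dynamics that we compare, and Section \ref{sec:approx} contains the comparison. Section \ref{sec:main} gives the time and power analysis and its sharpness. The proofs are in the appendices.

\section{Previous Works and Our Work}\label{sec:prev}

\subsection{Previous Works}

\paragraph{Classifier and neural network tests.} Tests based on a learned witness function are studied in \cite{LO,CC,Kub}. Gerber, Han and Polyanskiy \cite{GHP} show that specially designed classifiers give minimax optimal tests. More recent neural tests use integral probability metrics \cite{HL,PK}, and the test of \cite{PK} is minimax optimal for sufficiently smooth densities. The NTK \cite{JGH,COB} was brought to two-sample testing by Cheng and Xie \cite{CX}, and Repasky, Cheng and Xie \cite{RCX} used lazy training to analyze neural Stein critics. The closest work is \cite{KCC}. The model, the formula for $\Tb$ and the idea of comparing $t^+$ with $t^-$ all come from there.

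\paragraph{Optimal kernel tests.} Hagrass, Sriperumbudur and Li \cite{HSL} prove that the maximum mean discrepancy test \cite{Gre} is suboptimal and that spectral regularization attains the rate $n^{-4s\beta/(4s\beta+1)}$. Extensions appear in \cite{MS,HS}. Liu and Cheng \cite{LC} obtain optimal tests in regression by stopping kernel gradient descent early. These procedures use prescribed kernels. Aggregating tests over a dyadic grid is also an established idea \cite{Spo,Sch,HSL}.

\paragraph{Algorithmic stability.} Exponential stability bounds for nonconvex gradient methods go back to Hardt, Recht and Singer \cite{HRS}. That only negative curvature enters the exponent is shown in \cite{RR,RK}, and Lemma \ref{lem:stab} is a bound of this kind. Lemma \ref{lem:zeta} applies the second moment argument of Feldman and Vondr\'ak \cite{FV} to gradients. Our construction uses nearly orthogonal directions and lets the iterate record the training set. Both devices are known from lower bounds in stochastic convex optimization \cite{Fel,AKL,SSK}.

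\subsection{Difference of Our Work from the Earlier Time Analysis}

Corollaries 6.9 and 6.10 of \cite{KCC} place detection under the alternative at times $t\le\epsilon/C^+$, where $C^+\ge4\sqrt2L_1^2$. These statements need a correction. By \eqref{eq:trivial} below, the statistic is at most $4L_1^2t$ while the parameters remain in the ball, so it does not reach $\epsilon$ in that range under either hypothesis. The discrepancy comes from \cite[Proposition 4.6]{KCC}, where $\lambda_{\min}\log(\cdot)$ should read $\lambda_{\min}^{-1}\log(\cdot)$. The underlying obstacle is that the approximation error in \cite{KCC} contains a term $4L_1^2t$, which does not decrease with $n$ and is never smaller than $\Tb(t)$. We therefore prove everything from the assumptions. Our argument uses the cancellation among the labels along the whole nonlinear trajectory.

The minimax rates themselves are those of the kernel literature. Our contribution to them is that nonlinear gradient flow attains them for arbitrary smooth architectures. We do not know of earlier work that identifies either of the two horizons.

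\section{Notation and Background}\label{sec:notation}

The densities $p,q$ live on a subset $\mathcal X$ of a Euclidean space. The training set has $n_p$ points from $p$ and $n_q$ from $q$, with empirical measures $\what p,\what q$. The test set has $m$ points from each, with empirical measures $\what p_{test},\what q_{test}$. All points are independent, and $n=\min\{n_p,n_q,m\}\ge3$. We list the training points as $x_i$, with label $y_i=1$ and weight $\pi_i=1/n_p$ for those from $p$, and $y_i=-1$, $\pi_i=1/n_q$ for those from $q$. Thus $\sum\pi_i=2$ and $\sum\pi_i^2\le2/n$.

We write $\|\cdot\|_2$ and $\|\cdot\|_n$ for the norms of $L^2(p+q)$ and $L^2(\what p+\what q)$, and $\|\cdot\|$ for Euclidean and operator norms. Note that $\int h\,d(p-q)=\ip{h}{f^*}_2$ and $\|f^*\|_2^2\le2$. A network is a measurable map $f:\mathcal X\times\R^M\to\R$. We place its initial parameter at $0$ and let $B_R$ be the open ball of radius $R$ around $0$.

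\begin{assumption}[Network Condition {\cite[Assumptions 4.1 and 5.2]{KCC}}]\label{ass}
There are $L_1,L_2,R>0$ such that for all $x\in\mathcal X$ and $\theta,\theta'\in B_R$,
\[
f(x,0)=0,\qquad\|\nabla_\theta f(x,\theta)\|\le L_1,\qquad
\|\nabla_\theta f(x,\theta)-\nabla_\theta f(x,\theta')\|\le L_2\|\theta-\theta'\|.
\]
\end{assumption}

This assumption is in force throughout. We denote by $\F(L_1,L_2,R)$ the class of such networks, with $M$ arbitrary. The training loss is $\what L(\theta)=\frac12\sum_i\pi_i(f(x_i,\theta)-y_i)^2$, so that $\what L(0)=1$.

\subsection{Motivating Calculation}

The following heuristic is not used in the proofs. One training point pulls on the parameters with a force of order $1/n$. The loss can have negative curvature as large as $2L_2$, so the influence of that point can grow to $e^{2L_2t}/n$. The weakest detectable alternatives exert a force of order $n^{-1/2}$, and the two become comparable at $t=(\log n)/(4L_2)$. A false detection at a fixed level $\epsilon$ needs a displacement of order one, which becomes possible at $t=(\log n)/(2L_2)$.

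\subsection{Two-Sample Test}

Let $\what u(\cdot,t)$ be the network output after training for time $t$. The three statistics are
\[
\what T_{train}(t)=\int\what u\,d(\what p-\what q),\quad
\what T_{test}(t)=\int\what u\,d(\what p_{test}-\what q_{test}),\quad
\what T_{pop}(t)=\int\what u\,d(p-q).
\]
The \emph{test at time $t$} recomputes $\what T_{test}(t)$ for every split of the $2m$ test points into two groups of size $m$. Its $p$-value is the fraction of splits that give an absolute value at least as large as the observed one. It rejects when the $p$-value is at most $\alpha$. By exchangeability it has level $\alpha$.

\begin{definition}[Detection Times]
When $p=q$, let $t^+(\epsilon)$ be the first time at which at least one of the three statistics has absolute value at least $\epsilon$. When $p\ne q$, let $t^-(\epsilon)$ be the first time at which all three are at least $\epsilon$.
\end{definition}

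A lower bound on $t^+-t^-$ therefore holds for each statistic separately.

\section{The Three Training Dynamics}\label{sec:dyn}

\subsection{Realistic Dynamics}

The network is trained by $\frac{d}{dt}\what\theta=-\nabla\what L(\what\theta)$ with $\what\theta(0)=0$, and $\what u(x,t)=f(x,\what\theta(t))$. This is the time normalization under which \eqref{eq:TN} agrees with \cite[Lemma 4.4]{KCC}. If the flow leaves $B_R$, it may be continued in any way that depends only on the training data. Until then, the decrease in loss satisfies
\begin{equation}\label{eq:energy}
G(t):=1-\what L(\what\theta(t))=\int_0^t\Big\|\frac{d\what\theta}{ds}\Big\|^2ds=\what T_{train}(t)-\tfrac12\|\what u(\cdot,t)\|_n^2 .
\end{equation}
By Cauchy--Schwarz,
\begin{equation}\label{eq:res}
\sum_i\pi_i|f(x_i,\theta)-y_i|\le2\qquad\text{whenever }\what L(\theta)\le1 .
\end{equation}
Hence the flow has speed at most $2L_1$, and each of the three statistics obeys
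\begin{equation}\label{eq:trivial}
|\what T(t)|\le4L_1^2t .
\end{equation}

\subsection{Confined Dynamics}

To compare different training sets we need a flow that never leaves $B_R$. For $0<r\le R/2$ put $\Psi(\theta)=2r^{-2}(\|\theta\|-r)_+^2$, and let
\[
\dot\vartheta=-\nabla(\what L+\Psi)(\vartheta),\qquad\vartheta(0)=0 .
\]
Along this flow $\what L+\Psi\le1$. It therefore exists for all time, with $\|\vartheta\|\le(1+2^{-1/2})r<2r$ and $\what L(\vartheta)\le1$. It equals $\what\theta$ for as long as either flow stays in the closed ball of radius $r$. It is used only in the proofs.

\subsection{Zero-time Auxiliary Dynamics}

Let $\phi(x)=\nabla_\theta f(x,0)$ and $K_0(x,x')=\ip{\phi(x)}{\phi(x')}$. Let $L_{K_0}$ be the integral operator of $K_0$ on $L^2(p+q)$, with positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $u_\ell$. We write $f_k^*$ for the projection of $f^*$ onto $u_1,\dots,u_k$. Put
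\[
\Sigma=\int\phi\phi^\top d(p+q),\qquad b=\int\phi\,d(p-q),\qquad g_t(\lambda)=\int_0^te^{-s\lambda}ds,
\]
and let $\what\Sigma,\what b$ be the versions computed from the training set. The linearized population flow $\dot v=b-\Sigma v$, $v(0)=0$, has the solution $g_t(\Sigma)b$. For the map $Jv=\ip{\phi(\cdot)}{v}$ into $L^2(p+q)$ we have $\Sigma=J^*J$, $L_{K_0}=JJ^*$ and $b=J^*f^*$. The statistic of the linearized flow is therefore
\begin{equation}\label{eq:Tbar}
b^\top g_t(\Sigma)b=\|f^*\|_2^2-\|e^{-tL_{K_0}/2}f^*\|_2^2=\Tb(t).
\end{equation}
The function $\Tb$ is nondecreasing and concave, with $\Tb(0)=0$ and $\Tb'(0)=\|b\|^2\le4L_1^2$. The function $N$ is nondecreasing, and $N(t)\le1+2tL_1^2$ because $\tr\Sigma\le2L_1^2$.

\section{Realistic Dynamics Approximation}\label{sec:approx}

We first bound the influence of one training point. We then deduce that the labels cancel in the gradient along the trajectory, and finally we compare the statistic with $\Tb$. In the two lemmas, $\vartheta$ is the confined flow of radius $r$ and $B=L_1(1+2L_1r)$.

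\begin{lemma}[Confined Stability Bound]\label{lem:stab}
Let $\vartheta'$ be the confined flow after $x_i$ is replaced by any other point of $\mathcal X$. Then
\[
\|\vartheta(t)-\vartheta'(t)\|\le\pi_iD(t),\qquad D(t)=\frac{B}{L_2}(e^{2L_2t}-1).
\]
\end{lemma}

\begin{lemma}[Gradient Sampling Error]\label{lem:zeta}
Let $\zeta(t)=\int\big(\nabla_\theta f(x,\vartheta(t))-\phi(x)\big)\,d(\what p-\what q-p+q)(x)$. Then
\[
\E\|\zeta(t)\|^2\le\frac{16L_2^2r^2}{n}+\frac{128B^2e^{4L_2t}}{n^2}.
\]
\end{lemma}

For $\delta\in(0,1)$ and a time $t$ with $\Tb(t)>0$, define
\[
\rho=\sqrt{\Tb(t)}+\sqrt{\frac{N(t)}{\delta n}},\qquad\Gamma=\frac{\rho}{\sqrt{\Tb(t)}},\qquad\eta=\eta_1+\eta_2+\eta_3,
\]
where
\[
\eta_1=\Gamma\sqrt{\frac{tL_1^2(\log n+e^{4L_2t})}{\delta n}},\qquad
\eta_2=\Gamma^2L_2t\,\|f^*\|_2\log(e+tL_1^2),\qquad
\eta_3=\frac{\sqrt t\,\rho}{R}.
\]
These terms account for sampling, curvature and the size of the ball. The curvature term carries the factor $\|f^*\|_2$, so for weak alternatives it is small even when $L_2t$ is large.

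\begin{proposition}[Relative Statistic Approximation]\label{prop:approx}
There are absolute constants $C_0\ge1$ and $0<c_0\le1/(4C_0)$ such that, if $\eta\le c_0$, then with probability at least $1-\delta$,
\[
\sup_{s\le t}\|\what\theta(s)\|\le C_0\sqrt t\,\rho,\qquad
\|\what u(\cdot,t)\|_2\le C_0\rho,\qquad
|\what T_{pop}(t)-\Tb(t)|\le C_0\eta\,\Tb(t)+2\sqrt{\frac{\Tb(t)}{\delta n}}.
\]
\end{proposition}

All three results are proved in Appendix \ref{app:approx}.

\section{Test Statistic Time and Power Analysis}\label{sec:main}

\subsection{Time Analysis}\label{sec:time}

\begin{theorem}[Maximum Undetectable Time]\label{thm:null}
Let $p=q$ and $\epsilon>0$. There are $c,C>0$, depending only on $L_1,L_2,R,\epsilon$, such that:
\begin{enumerate}
\item for all $t\ge0$, \ $\P(t^+(\epsilon)\le t)\le C\big((1+t)^3/n+e^{4L_2t}/n^2\big)$;
\item for all $t\ge0$, \ $\P(t^+(\epsilon)\le t)\le2\exp(-cne^{-4L_2t})$;
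\item with probability at least $1-1/n$, \ $t^+(\epsilon)\ge cn/(M\log n)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Minimum Detection Time]\label{thm:alt}
There is an absolute constant $c_1>0$ with the following property. Suppose that $\epsilon,\bar t>0$ satisfy
\begin{equation}\label{eq:admissible}
\Tb(\bar t)\ge2\epsilon,\qquad
L_2\bar t\,\|f^*\|_2\log(e+\bar tL_1^2)+\frac{\sqrt{\bar t\epsilon}}{R}\le c_1 .
\end{equation}
Then $\P(t^-(\epsilon)>\bar t)\le Ce^{-cn}$, where $c,C>0$ depend only on $L_1,L_2,R,\epsilon,\bar t$.
\end{theorem}

If $\|f_k^*\|_2^2>2\epsilon$, the first condition in \eqref{eq:admissible} holds with
\[
\bar t=\frac1{\lambda_k}\log\frac{\|f_k^*\|_2^2}{\|f_k^*\|_2^2-2\epsilon}.
\]
This time tends to zero with $\epsilon$. Hence \eqref{eq:admissible} holds for all small $\epsilon$ as soon as some $f_k^*$ is nonzero, and no lower bound on its energy is needed.

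\begin{corollary}[Time Separation]\label{cor:sep}
Consider any null distribution and any alternative satisfying \eqref{eq:admissible}. For every $z\ge0$,
\[
t^+(\epsilon)-t^-(\epsilon)\ge\frac{\log n}{2L_2}-\bar t-z
\]
with probability at least $1-C(e^{-4L_2z}+n^{-1}\log^3n)$, where $C$ depends only on $L_1,L_2,R,\epsilon,\bar t$.
\end{corollary}

\begin{proof}
Combine Theorem \ref{thm:alt} with Theorem \ref{thm:null}(1) at $t=(\log n)/(2L_2)-z$. If this time is negative, use $t^+\ge0$.
\end{proof}

In the same way, part (2) shows that every fixed margin $\gamma$ is achieved with exponentially small failure probability. Part (3) shows that for one fixed network the separation is at least of order $n/\log n$. Theorems \ref{thm:null} and \ref{thm:alt} are proved in Appendix \ref{app:time}.

\subsection{Statistical Power Analysis}\label{sec:power}

Write $a_\alpha=\log(4/\alpha)$.

\begin{theorem}[Power at a Given Time]\label{thm:power}
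There is an absolute constant $C_1\ge64$ such that, if $\eta\le c_0$ and
\begin{equation}\label{eq:signal}
\Tb(t)\ge C_1\frac{\sqrt{a_\alpha N(t)}+a_\alpha}{\delta n},
\end{equation}
then the level $\alpha$ test at time $t$ rejects with probability at least $1-2\delta$.
\end{theorem}

\begin{corollary}[Power up to the Horizon]\label{cor:horizon}
There are an absolute constant $c_2>0$ and $n_0=n_0(L_1,L_2,R,\delta)$ such that, for $n\ge n_0$ and every network in $\F(L_1,L_2,R)$, the level $\alpha$ test at time $t$ has power at least $1-2\delta$ in each of the following cases.
\begin{enumerate}
\item $t=c_2\min\{L_1^{-2},L_2^{-1},R^2\}$, and $\lambda_k\|f_k^*\|_2^2\ge9C_1a_\alpha/(\delta tn)$ for some $k$.
\item $t\le(\log n-2\log\log n)/(4L_2)$, the alternative satisfies $\|f^*\|_2\le(\log n)^{-2}$, and \eqref{eq:signal} holds.
\end{enumerate}
\end{corollary}

A strong alternative may carry the network away from its linearization before time $t$, but then it is visible at an earlier time. To cover all signal strengths at once, we test at several times along the same run.

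\begin{definition}[Monitored Test]
Given $t_{\max}>0$, the monitored test rejects if, for some integer $j\ge0$, the test at time $t_j=2^{-j}t_{\max}$ rejects at level $\alpha_j=\alpha/(2(j+1)^2)$.
\end{definition}

This test has level $\alpha$ because $\sum_j\alpha_j\le\alpha$. Times below $1/(4L_1^2n)$ cannot satisfy \eqref{eq:signal} and may be omitted.

\begin{theorem}[Power of the Monitored Test]\label{thm:monitor}
There is an absolute constant $c_3>0$ with the following property. Let $t=t_i$ be a monitoring time, put $a=a_{\alpha_i}$ and $N=N(t)$, and suppose that
\begin{equation}\label{eq:horizon}
a\Big[(1+tL_1^2)\sqrt N\,e^{4L_2t}\log^2n+\frac{tN}{R^2}\Big]\le c_3\delta n .
\end{equation}
If
\[
\Tb(t)\ge\tfrac12\|f^*\|_2^2\ge C_1\frac{\sqrt{aN}+a}{\delta n},
\]
then the monitored test has power at least $1-2\delta$.
\end{theorem}

\begin{corollary}[Separation Rates]\label{cor:rates}
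Fix $\alpha,\delta,L_1$ and $Q\ge1$. The monitored test has power at least $1-2\delta$ in each of the following settings.
\begin{enumerate}
\item Suppose that $\|f_k^*\|_2^2\ge\frac34\|f^*\|_2^2$, that $\sum_{\ell>k}\lambda_\ell\le Qk\lambda_k$, and that \eqref{eq:horizon} holds at $t=t_{\max}=2/\lambda_k$. Then it suffices that $\|f^*\|_2^2\ge C\sqrt k/n$, with $C=C(\alpha,\delta,Q)$.
\item Let $s>1/2$, $\beta>1$ and $t^*_n=n^{2\beta/(4s\beta+1)}$. Suppose that $\lambda_\ell\le Q\ell^{-\beta}$ for all $\ell$, that $\|f^*-L_{K_0}^sh\|_2\le\frac12\|f^*\|_2$ for some $h$ with $\|h\|_2\le Q$, and that
\[
R^2\ge t^*_n,\qquad L_2t^*_n\le\frac{\beta(2s-1)}{3(4s\beta+1)}\log n .
\]
Then for $n\ge n_0$ it suffices that
\begin{align*}
\|f^*\|_2^2&\ge C\,n^{-4s\beta/(4s\beta+1)}&&\text{if }t_{\max}=t^*_n,\\
\|f^*\|_2^2&\ge C\big(n/\sqrt{\log\log n}\big)^{-4s\beta/(4s\beta+1)}&&\text{if }t_{\max}=n.
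\end{align*}
Here $C$ and $n_0$ depend only on $\alpha,\delta,L_1,Q,s,\beta$.
\end{enumerate}
\end{corollary}

For a fixed network and fixed $p+q$, condition \eqref{eq:horizon} in part (1) holds for all large $n$. The test with $t_{\max}=n$ uses no knowledge of the smoothness, the spectrum or the network constants.

\begin{remark}
Consider a two-layer network of width $W$ with bounded inputs, fixed outer weights $\pm W^{-1/2}$, paired initialization, and an activation with bounded first and second derivatives. Then $L_1=O(1)$ and $L_2=O(W^{-1/2})$ for every $R$. The conditions on $R$ and $L_2$ in part (2) hold once $W\ge C(t_n^*/\log n)^2$, and this bound is $o(n)$ when $s\ge1$.
\end{remark}

The next bound follows from Ingster's mixture method \cite{IS}; compare \cite[Theorem 3.2]{HSL}. We include it to show that the rates are optimal over the same alternatives.

\begin{proposition}[Minimax Lower Bound]\label{prop:lower}
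Let $n_p=n_q=m=n$ and $\alpha+2\delta<1$. Fix a network and a density $\mu$, let $(\lambda_\ell,u_\ell)$ be the eigenpairs for $p+q=2\mu$, and let $k\ge2$. There is $c=c(\alpha,\delta)>0$ such that, if $0<\Delta\le\min\{c\sqrt k/n,\lambda_k/L_1^2\}$, then every level $\alpha$ test has power less than $1-2\delta$ at some pair with $p+q=2\mu$, $f^*=f_k^*$ and $\|f^*\|_2^2=\Delta$.
\end{proposition}

This matches part (1) of Corollary \ref{cor:rates} for large $n$. For part (2), take $k=\lceil n^{2/(4s\beta+1)}\rceil$ and suppose also that $\lambda_k\ge k^{-\beta}/Q$. If $\Delta$ is a small multiple of $n^{-4s\beta/(4s\beta+1)}$, then the proposition applies and $\Delta\le Q^2\lambda_k^{2s}$. The resulting $f^*$ equals $L_{K_0}^sh$ with $\|h\|_2\le Q$, so the first rate in part (2) is optimal. The results of this subsection are proved in Appendix \ref{app:power}.

\subsection{Sharpness of the Two Horizons}

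\begin{theorem}[Sharpness]\label{thm:sharp}
Fix $L_1,L_2>0$ and let $n_p=n_q=m=n$. For every large $n$ there is a network on $\mathcal X=[0,1)$ with $8n^3+2$ parameters that belongs to $\F(L_1,L_2,R)$ for every $R$ and has the following properties.
\begin{enumerate}
\item Let $p=q$ be uniform and fix $0<\epsilon<\min\{1/2,L_1^2/(64L_2)\}$. With probability $1-O(1/n)$, the statistic $\what T_{train}$ reaches $\epsilon$ by time $(\log n)/(2L_2)+C$, where $C=C(L_1,L_2)$.
\item There is an alternative for which $f^*$ is a leading eigenfunction of $L_{K_0}$ and $\|f^*\|_2^2=2(\log n)^2/n$, such that for fixed $\alpha\in(0,1)$ the power of the test at a time $t=t(n)$ tends
\begin{align*}
\text{to }1&\quad\text{if }\ 1\le t\le\frac{\log n-2\log\log n}{4L_2},\\
\text{to }\alpha&\quad\text{if }\ \frac{\log n+11\log\log n}{4L_2}\le t\le\frac{\log n}{3L_2}.
\end{align*}
\end{enumerate}
\end{theorem}

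In the second range, all hypotheses of Corollary \ref{cor:horizon}(2) hold except the bound on $t$. The proof is in Appendix \ref{app:sharp}.

\begin{remark}
Sharpness is over the class $\F(L_1,L_2,R)$, and in part (1) it is witnessed by the training statistic. The network is built for this purpose. Particular architectures can allow much longer training, as Theorem \ref{thm:null}(3) illustrates. As in \cite{KCC}, our results concern gradient flow, and Assumption \ref{ass} does not cover ReLU networks in general.
\end{remark}

\appendix

\section{Proofs for Section \ref{sec:approx}}\label{app:approx}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
Let $\theta,\theta'\in B_R$ and $\Delta=\theta-\theta'$. For a labeled point $(x,y)$, put $e=f(x,\theta)-y$ and $e'=f(x,\theta')-y$. By Taylor's theorem, both $\ip{\nabla f(x,\theta)}{\Delta}$ and $\ip{\nabla f(x,\theta')}{\Delta}$ are within $L_2\|\Delta\|^2/2$ of $e-e'$. Hence
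\begin{equation}\label{eq:mono}
\ip{e\nabla f(x,\theta)-e'\nabla f(x,\theta')}{\Delta}\ge(e-e')^2-\tfrac12L_2(|e|+|e'|)\|\Delta\|^2 .
\end{equation}
Take $\theta=\vartheta(t)$ and $\theta'=\vartheta'(t)$, and sum \eqref{eq:mono} with weights $\pi_j$ over the common points. Applying \eqref{eq:res} to each flow with its own training set shows that the sum is at least $-2L_2\|\Delta\|^2$. Convexity gives $\ip{\nabla\Psi(\theta)-\nabla\Psi(\theta')}{\Delta}\ge0$. The exchanged point contributes a gradient of norm at most $\pi_iB$ to each flow, since $|f|\le2L_1r$. Therefore
\[
\tfrac12\tfrac{d}{dt}\|\Delta\|^2\le2L_2\|\Delta\|^2+2\pi_iB\|\Delta\|,
\]
and Gr\"onwall's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:zeta}]
Fix $t$ and write $D=D(t)$ and $H(x,\theta)=\nabla f(x,\theta)-\phi(x)$. Let $P_i\in\{p,q\}$ be the law of $x_i$, and put
\[
H_i(\theta)=H(x_i,\theta)-\int H(x,\theta)\,dP_i(x).
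\]
Each $H_i$ is $2L_2$-Lipschitz, and $\zeta=\sum_i\pi_iy_iH_i(\vartheta)$. Let $\vartheta^i$ be the flow at time $t$ after replacing $x_i$ by a fixed point of $\mathcal X$, and let $\vartheta^{ij}$ be the flow after replacing both $x_i$ and $x_j$ by that point. Put $\tilde\zeta=\sum_i\pi_iy_iH_i(\vartheta^i)$. Lemma \ref{lem:stab} gives
\[
\|\zeta-\tilde\zeta\|\le2L_2D\sum_i\pi_i^2\le4L_2D/n .
\]
Given all points other than $x_i$, both $H_i(\vartheta^i)$ and $H_i(\vartheta^{ij})$ have mean zero. In particular, $\E\|H_i(\vartheta^i)\|^2\le(2L_2r)^2$. For $j\ne i$, the vector $H_j(\vartheta^{ij})$ does not depend on $x_i$, and symmetrically with $i$ and $j$ exchanged. Hence
\[
\E\ip{H_i(\vartheta^i)}{H_j(\vartheta^j)}=\E\ip{H_i(\vartheta^i)-H_i(\vartheta^{ij})}{H_j(\vartheta^j)-H_j(\vartheta^{ij})},
\]
which is at most $4L_2^2D^2\pi_i\pi_j$ in absolute value. It follows that $\E\|\tilde\zeta\|^2\le8L_2^2r^2/n+16L_2^2D^2/n^2$. Now use $\|\zeta\|^2\le2\|\tilde\zeta\|^2+2\|\zeta-\tilde\zeta\|^2$ and $L_2D\le Be^{2L_2t}$.
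\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:approx}]
In this proof $C$ denotes absolute constants, and $c_0$ is chosen small at the end. Put
\[
S=\sqrt{\Tb(t)},\qquad\Lambda=\log(e+tL_1^2),\qquad\varkappa=\frac{tL_1^2(\log n+e^{4L_2t})}{\delta n},\qquad\xi=\what b-b .
\]
Let $A=\Sigma+I/t$, $\what A=\what\Sigma+I/t$ and $\|v\|_A^2=v^\top Av$. Since $S\le\min\{\rho,\|f^*\|_2\}$, we have
\begin{equation}\label{eq:sizes}
\varkappa\le c_0^2,\qquad\sqrt\varkappa\,\rho=\eta_1S,\qquad L_2t\Lambda\rho\max\{\rho,\|f^*\|_2\}\le\eta_2S .
\end{equation}
We use the confined flow with $r=7\sqrt t\rho$, which is at most $R/2$ for small $c_0$.

\medskip\noindent\textbf{Concentration.} We claim that each of the following holds with probability at least $1-\delta/4$:
\begin{gather}
\|A^{-1/2}(\what\Sigma-\Sigma)A^{-1/2}\|\le C\sqrt\varkappa,\label{eq:E1}\\
\|\xi\|_{A^{-1}}\le2\sqrt{N(t)/(\delta n)},\label{eq:E2}\\
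|b^\top g_t(\Sigma)\xi|\le2S/\sqrt{\delta n},\label{eq:E3}\\
\Big(\int_0^t\|\zeta(s)\|^2ds\Big)^{1/2}\le C\eta S.\label{eq:E4}
\end{gather}
The matrix in \eqref{eq:E1} is the sum of the centered versions $X_i$ of $\pi_iA^{-1/2}\phi(x_i)\phi(x_i)^\top A^{-1/2}$. With $\nu=tL_1^2/n\le1$, we have $\|X_i\|\le\nu$ and $\sum\E X_i^2\preceq\nu\Sigma A^{-1}$. Let $V$ be the last matrix with one largest eigenvalue raised to $\nu$. Then $\|V\|=\nu$ and $\tr V/\|V\|\le N(t)\le3n$. Apply Lemma \ref{lem:bern} at $z=C\sqrt\varkappa\le1$. The failure probability is at most $24n\exp(-\frac38C^2\delta^{-1}\log n)$, which is at most $\delta/4$ for large $C$.

The covariance of $\xi$ is at most $\Sigma/n$, and $g_t(\Sigma)\Sigma g_t(\Sigma)\preceq g_t(\Sigma)$. Markov's inequality therefore gives \eqref{eq:E2} and \eqref{eq:E3}. By Lemma \ref{lem:zeta} and Markov's inequality, with probability at least $1-\delta/4$ the left side of \eqref{eq:E4} is at most
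\[
C\sqrt{\frac t\delta}\Big(\frac{L_2r}{\sqrt n}+\frac{L_1(1+L_1r)e^{2L_2t}}{n}\Big)\le C\big(L_2t\rho^2+\sqrt\varkappa\,\rho+\varkappa\rho\big).
\]
Here we used $\rho\ge(\delta n)^{-1/2}$. Now \eqref{eq:sizes} gives \eqref{eq:E4}.

Assume from now on that all four bounds hold. For small $c_0$, \eqref{eq:E1} gives $\frac12A\preceq\what A\preceq\frac32A$. Lemma \ref{lem:filter}(1) gives $\|b\|_{A^{-1}}\le S$, so $\|\what b\|_{A^{-1}}\le2\rho$ and $\|\what b\|_{\what A^{-1}}\le3\rho$. The empirical linear flow $v(s)=g_s(\what\Sigma)\what b$ thus satisfies $\|v(s)\|_{\what A}\le6\rho$ for $s\le t$.

\medskip\noindent\textbf{Comparison with the linear flow.} Let $\tau$ be the first time at which $\|\what\theta\|_{\what A}=7\rho$, and let $s\le\min\{t,\tau\}$. On this interval $\|\what\theta\|\le r$, so $\what\theta=\vartheta$. Put $H=\nabla f(\cdot,\what\theta)-\phi$ and $\varrho=\what u-\ip{\phi}{\what\theta}$. Pointwise,
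\[
\|H\|\le L_2r,\qquad|\varrho|\le\tfrac12L_2r^2\le25L_2t\rho^2\le C\rho .
\]
In particular $\|\what u\|_n\le\|\what\theta\|_{\what A}+\|\varrho\|_n\le C\rho$. The flow can be written exactly as
\[
\tfrac{d}{ds}\what\theta=\what b-\what\Sigma\what\theta+\zeta+F_1+F_2,
\]
where
\[
F_1=\int H\,d(p-q)-\int\what uH\,d(\what p+\what q),\qquad F_2=-\int\varrho\,\phi\,d(\what p+\what q).
\]
By Cauchy--Schwarz and \eqref{eq:sizes},
\[
\|F_1\|\le\sqrt2L_2r(\|f^*\|_2+\|\what u\|_n)\le C\eta S/\sqrt t .
\]
For every vector $w$ we have $|\ip{w}{F_2}|\le\|\varrho\|_n\|w\|_{\what A}$. Hence $\|F_2\|_{\what A^{-1}}\le\|\varrho\|_n\le C\eta S/\Lambda$. Duhamel's formula, Lemma \ref{lem:filter}(2) and \eqref{eq:E4} now give
\begin{equation}\label{eq:close}
\|\what\theta(s)-v(s)\|_{\what A}=\Big\|\int_0^se^{-(s-z)\what\Sigma}(\zeta+F_1+F_2)(z)\,dz\Big\|_{\what A}\le C\eta S .
\end{equation}
For small $c_0$ the right side is less than $\rho$. Thus $\|\what\theta(s)\|_{\what A}<7\rho$, which forces $\tau>t$. This proves the first assertion. The second follows from $\|\what u\|_2\le\|\what\theta\|_A+\|\varrho\|_2$.

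\medskip\noindent\textbf{The statistic.} At time $t$,
\[
\what T_{pop}-\Tb=b^\top g_t(\Sigma)\xi+b^\top\big(g_t(\what\Sigma)-g_t(\Sigma)\big)\what b+b^\top(\what\theta-v)+\ip{\varrho}{f^*}_2 .
\]
The first term is bounded in \eqref{eq:E3}. By Lemma \ref{lem:filter}(3) and \eqref{eq:E1}, the second is at most $CS\sqrt\varkappa\rho=C\eta_1S^2$ in absolute value. By \eqref{eq:close}, the third is at most $C\eta S^2$. The fourth is at most $CL_2t\rho^2\|f^*\|_2\le C\eta_2S^2$.
\end{proof}

\section{Proofs for the Time Analysis}\label{app:time}

\begin{proof}[Proof of Theorem \ref{thm:null}]
Let $r=\min\{R/2,1/L_1,\epsilon/(4L_1)\}$ and let $\tau$ be the first time at which $\|\what\theta\|=r$. Up to time $\tau$ all three statistics are at most $2L_1r\le\epsilon/2$ in absolute value. Hence $t^+(\epsilon)\ge\tau$, and it suffices to bound $\tau$ from below.

\medskip\noindent\textbf{Part (1).} Use the confined flow of radius $r$. Since $p=q$,
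\[
\int\nabla f(x,\vartheta(s))\,d(\what p-\what q)(x)=\what b+\zeta(s).
\]
Put $Z(s)=\int_0^s\|\what b+\zeta\|^2$. For $s\le\tau$, \eqref{eq:energy} and Cauchy--Schwarz give
\[
G(s)\le\what T_{train}(s)=\int_0^s\ip{\what b+\zeta}{\dot\vartheta}\le\sqrt{Z(s)G(s)},
\]
so $G(s)\le Z(s)$. Let $w(s)=(1+L_2(t-s))^2$. This weight is decreasing on $[0,t]$, and $\int_0^tw^{-1}\le1/L_2$. On the event $\tau\le t$,
\[
r^2\le\Big(\int_0^\tau\|\dot\vartheta\|\Big)^2\le\frac1{L_2}\int_0^\tau w\,dG\le\frac1{L_2}\int_0^tw\,dZ .
\]
The last step uses integration by parts and $G\le Z$. By Lemma \ref{lem:zeta} and $\E\|\what b\|^2\le2L_1^2/n$, we have $\E Z'(s)\le C/n+Ce^{4L_2s}/n^2$. Since $w(s)\le\min\{(1+L_2t)^2,e^{2L_2(t-s)}\}$,
\[
\E\int_0^tw\,dZ\le C\Big(\frac{(1+t)^3}{n}+\frac{e^{4L_2t}}{n^2}\Big).
\]
Markov's inequality finishes the proof.

\medskip\noindent\textbf{Part (2).} Sum \eqref{eq:mono} over all points with $\theta=\what\theta$ and $\theta'=0$, and note that $\nabla\what L(0)=-\what b$. Up to time $\tau$ this gives
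\[
\tfrac12\tfrac d{ds}\|\what\theta\|^2\le2L_2\|\what\theta\|^2+\|\what b\|\|\what\theta\|.
\]
Thus $\tau\le t$ implies $\|\what b\|\ge2L_2re^{-2L_2t}$. Apply Lemma \ref{lem:pinelis} to the centered summands of $\what b$, whose norms are at most $2L_1\pi_i$.

\medskip\noindent\textbf{Part (3).} Fix $\theta$ with $\|\theta\|\le r$ and write $f=f(\cdot,\theta)$, so that $|f|\le1$. The sum
\[
1-\what L(\theta)=\sum_i\pi_i\big(y_if(x_i)-\tfrac12f(x_i)^2\big)
\]
has mean $-\frac12\|f\|_2^2$ and variance at most $9\|f\|_2^2/(4n)$. Its centered terms are bounded by $3/n$. Bernstein's inequality at the deviation $z+\frac12\|f\|_2^2$ gives $\P(1-\what L(\theta)\ge z)\le e^{-nz/11}$ for $z>0$. The ball has an $(r/n)$-net of size at most $(3n)^M$, and $\what L$ is $4L_1$-Lipschitz on it. By a union bound, with probability at least $1-1/n$ we have $1-\what L\le CM(\log n)/n$ on the whole ball. If $\tau$ is finite, then $r^2\le\tau G(\tau)$ by \eqref{eq:energy}, and the claim follows.
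\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alt}]
We may assume that $n$ is large. Choose $t\le\bar t$ with $\Tb(t)=2\epsilon$, and take $\delta=1/2$. Since $N(t)\le1+2\bar tL_1^2$, for large $n$ we have $\Gamma\le2$ and $\eta\le5c_1$. For small $c_1$, Proposition \ref{prop:approx} shows that with probability at least $1/2$,
\begin{equation}\label{eq:half}
\sup_{s\le t}\|\what\theta(s)\|\le R/4,\qquad\what T_{pop}(t)\ge7\epsilon/4 .
\end{equation}
Now use the confined flow with $r=R/2$, and define
\[
Y_1=\sup_{s\le t}\|\vartheta(s)\|,\qquad Y_2=\int f(\cdot,\vartheta(t))\,d(p-q),\qquad Y_3=\Big(\int_0^t\|\what b-b+\zeta\|^2\Big)^{1/2}.
\]
By Lemma \ref{lem:stab}, replacing one training point changes each $Y_k$ by at most $C\pi_i$. McDiarmid's inequality gives $\P(|Y_k-\E Y_k|>z)\le2e^{-cnz^2}$. By \eqref{eq:half}, with probability at least $1/2$ we have $Y_1\le R/4$ and $Y_2\ge7\epsilon/4$. Hence $\E Y_1\le R/4+C/\sqrt n$ and $\E Y_2\ge7\epsilon/4-C/\sqrt n$. Lemma \ref{lem:zeta} gives $\E Y_3\le C/\sqrt n$. So with probability at least $1-Ce^{-cn}$,
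\[
Y_1<R/2,\qquad Y_2\ge3\epsilon/2,\qquad Y_3\le\epsilon/2 .
\]
On this event $\what\theta=\vartheta$ on $[0,t]$ and $\what T_{pop}(t)=Y_2$. Moreover,
\[
|\what T_{train}(t)-\what T_{pop}(t)|=\Big|\int_0^t\ip{\what b-b+\zeta}{\dot\vartheta}\Big|\le Y_3\sqrt{G(t)}\le\epsilon/2 .
\]
Finally $|\what u|\le L_1R$, so Hoeffding's inequality gives $|\what T_{test}(t)-\what T_{pop}(t)|\le\epsilon/2$ with conditional probability at least $1-2e^{-cn}$.
\end{proof}

\section{Proofs for the Power Analysis}\label{app:power}

\begin{proof}[Proof of Theorem \ref{thm:power}]
On the event of Proposition \ref{prop:approx} we have $\|\what u\|_2\le C_0\rho$. We also have $\what T_{pop}\ge\Tb/2$, because $C_0\eta\le1/4$ and $\delta n\Tb\ge64$. Condition on such a training set, and let $V$ be the sum of $\what u^2$ over the $2m$ test points. By the Chebyshev and Markov inequalities, with probability at least $1-\delta$,
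\[
|\what T_{test}-\what T_{pop}|\le\|\what u\|_2\sqrt{2/(\delta m)},\qquad V\le2m\|\what u\|_2^2/\delta .
\]
A uniformly random split can be generated by matching the test points in random pairs and dividing each pair with a fair coin; compare \cite{KBW}. Hoeffding's inequality for the coins bounds the $p$-value by $2\exp(-m^2\what T_{test}^2/(4V))$. The test therefore rejects if $\what T_{test}\ge\|\what u\|_2\sqrt{8a_\alpha/(\delta m)}$. For this it suffices that
\[
\Tb\ge10C_0\rho\sqrt{\frac{a_\alpha}{\delta n}}=10C_0\Big(\sqrt{\frac{a_\alpha\Tb}{\delta n}}+\frac{\sqrt{a_\alpha N(t)}}{\delta n}\Big),
\]
which follows from \eqref{eq:signal} when $C_1$ is large.
\end{proof}

We note for the next two proofs that \eqref{eq:signal} implies
\begin{equation}\label{eq:Gamma}
\Gamma^2\le\big(1+N(t)^{1/4}\big)^2\le4\sqrt{N(t)} .
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:horizon}]
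In case (1), take $c_2\le1$. Then $N(t)\le3$, and Lemma \ref{lem:filter}(1) gives
\[
\Tb(t)\ge t\|b\|^2/3\ge t\lambda_k\|f_k^*\|_2^2/3 .
\]
So \eqref{eq:signal} holds. By \eqref{eq:Gamma} and $\Tb\le\|f^*\|_2^2\le2$, we get $\eta\le C\big(\sqrt{(\log n)/(\delta n)}+\sqrt{c_2}\big)$ with $C$ absolute. This is at most $c_0$ for small $c_2$ and large $n$.

In case (2), both $t$ and $N(t)$ are $O(\log n)$, and $e^{4L_2t}\le n/\log^2n$. By \eqref{eq:Gamma},
\[
\eta_1^2=O\big((\log n)^{-1/2}\big),\qquad\eta_2=O\big((\log n)^{-1/2}\log\log n\big),\qquad\eta_3^2=O\big((\log n)^{-5/2}\big).
\]
The implied constants depend only on $L_1,L_2,R,\delta$. In both cases Theorem \ref{thm:power} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:monitor}]
For $j\ge i$ put $\Delta_j=C_1(\sqrt{a_{\alpha_j}N}+a_{\alpha_j})/(\delta n)$. By hypothesis $\Tb(t_i)\ge\Delta_i$. As $\Tb(t_j)\to0$, there is a largest $j=i+l$ with $\Tb(t_j)\ge\Delta_j$. Since $N(t_j)\le N$, condition \eqref{eq:signal} holds at time $t_j$ and level $\alpha_j$. It remains to bound $\eta$ at that time.

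We have $a\ge\log8>2$. Hence $a_{\alpha_{j+1}}\le a+2\log(l+2)\le(l+2)a$, and so $\Delta_{j+1}\le(l+2)\Delta_i$. Concavity of $\Tb$ and maximality of $j$ give
\[
\Tb(t_j)\le2\Tb(t_{j+1})\le2(l+2)\Delta_i,\qquad\|f^*\|_2^2\le2\Tb(t)\le2^{l+1}\Tb(t_j).
\]
Since $t_j=2^{-l}t$, it follows that $t_j\Tb(t_j)\le Ct\Delta_i$ and $t_j^2\|f^*\|_2^2\le Ct^2\Delta_i$. Also $\Delta_i\le Ca\sqrt N/(\delta n)$. With \eqref{eq:Gamma}, at time $t_j$ we obtain
\[
\eta^2\le\frac{C}{\delta n}\Big[tL_1^2\sqrt Ne^{4L_2t}\log n+aN^{3/2}(L_2t)^2\log^2(e+tL_1^2)+\frac{atN}{R^2}\Big].
\]
Now use $N\le2(1+tL_1^2)$, $(L_2t)^2\le e^{4L_2t}$, and $tL_1^2\le n$, which follows from \eqref{eq:horizon}. Then \eqref{eq:horizon} gives $\eta^2\le Cc_3$. For small $c_3$, Theorem \ref{thm:power} applies at time $t_j$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
In part (1), take $i=0$ and $t=2/\lambda_k$. Then $\Tb(t)\ge\frac34(1-e^{-2})\|f^*\|_2^2\ge\frac12\|f^*\|_2^2$ and $N(t)\le1+k+2Qk$. Theorem \ref{thm:monitor} gives the claim.

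In part (2), $N(t)\le1+\sum_\ell\min\{1,Qt\ell^{-\beta}\}\le Ct^{1/\beta}$ for $t\ge1$. Moreover,
\[
\|e^{-tL_{K_0}/2}f^*\|_2\le Q(2s/t)^s+\tfrac12\|f^*\|_2 .
\]
By \eqref{eq:Tbar}, $\Tb(t)\ge\frac12\|f^*\|_2^2$ whenever $\|f^*\|_2\ge5Q(2s/t)^s$. The signal hypothesis of Theorem \ref{thm:monitor} thus holds if
\begin{equation}\label{eq:tradeoff}
\|f^*\|_2^2\ge C\Big(t^{-2s}+\frac{\sqrt a\,t^{1/(2\beta)}+a}{n}\Big).
\end{equation}
If $t_{\max}=t_n^*$, take $t=t_n^*$, so that $a=O(1)$. If $t_{\max}=n$, take the largest monitoring time not exceeding $(n/\sqrt{\log\log n})^{2\beta/(4s\beta+1)}$. Its index is $O(\log n)$, so $a=O(\log\log n)$. In each case \eqref{eq:tradeoff} reduces to the stated rate.

To check \eqref{eq:horizon}, put $\varsigma=2\beta(2s-1)/(4s\beta+1)>0$. Since $t\le t_n^*$, we have
\[
(1+tL_1^2)\sqrt N\le Cn^{1-\varsigma},\qquad e^{4L_2t}\le n^{2\varsigma/3},\qquad tN/R^2\le N\le Cn^{2/3}.
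\]
The left side of \eqref{eq:horizon} is therefore $o(n)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
The span of $u_1,\dots,u_k$ contains orthonormal functions $e_1,\dots,e_{k-1}$ that are orthogonal to the constants. For $\sigma\in\{\pm1\}^{k-1}$ put $f_\sigma=\sqrt{\Delta/(k-1)}\sum_j\sigma_je_j$. We can write $f_\sigma=\ip{\phi}{v}$ with $\|v\|^2\le\Delta/\lambda_k$, so $|f_\sigma|\le1$. Hence $p=(1+f_\sigma)\mu$ and $q=(1-f_\sigma)\mu$ are densities with $f^*=f_\sigma$.

Choose $\sigma$ uniformly, and let $\sigma'$ be an independent copy. The $\chi^2$ divergence of the resulting law of all $4n$ observations from their law under $p=q=\mu$ satisfies
\[
1+\chi^2=\E\Big(1+\frac{\Delta\ip{\sigma}{\sigma'}}{2(k-1)}\Big)^{4n}\le\cosh\Big(\frac{2n\Delta}{k-1}\Big)^{k-1}\le\exp\Big(\frac{2n^2\Delta^2}{k-1}\Big)\le e^{4c^2}.
\]
The average power of a level $\alpha$ test is at most $\alpha+\frac12\sqrt{\chi^2}$. This is less than $1-2\delta$ for small $c$.
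\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

Throughout, $n$ is large, $\iota=1/\log n$, and implied constants depend only on $L_1,L_2$. The parameter has three blocks $(v,w,\sigma)$. The block $v$ records the training set. A first switch then pushes $w$ in a direction reserved for that training set, along which $w$ grows exponentially. When $\|w\|$ is slightly larger than $n^{-1/2}$, a second switch turns on a feature that carries no signal.

\subsection{The network}

Divide $[0,1)$ into $K=4n^3$ equal cells, and let $j(x)$ be the cell containing $x$. Let $h_1,h_2$ take the values $(1,1,-1,-1)$ and $(1,-1,1,-1)$ on the four quarters of $[0,1)$, and put $h=(h_1,h_2)$. A \emph{code} is a vector $S\in\{0,\pm1\}^K$ with exactly $n$ entries equal to $1$ and $n$ equal to $-1$. There are at most $K^{2n}$ codes. Choose unit vectors $\nu_S\in\R^K$ with $|\ip{\nu_S}{\nu_{S'}}|\le\iota$ for $S\ne S'$. Normalized random sign vectors work with positive probability, since $2K^{4n}e^{-K\iota^2/2}<1$.

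\medskip\noindent\textbf{The amplifier.} Let $r_0=L_1/(8L_2)$ and $z_0\in\{0,1/n\}$. We claim that for each cell $j$ there is $\Phi_j^{z_0}:\R^K\to\R$ with $(1+4\iota)$-Lipschitz gradient and the following two properties. First, its value and gradient vanish on $\{\|w\|\le z_0\}$ and on $\{\|w\|\ge4r_0\}$. Second, for every code $S$ and $0\le\omega\le r_0$,
\[
\Phi_j^{z_0}(\omega\nu_S)=\tfrac12S_j(\omega-z_0)_+^2,\qquad\nabla\Phi_j^{z_0}(\omega\nu_S)=S_j(\omega-z_0)_+\nu_S .
\]
We check condition \eqref{eq:wells} of Lemma \ref{lem:wells} with $L=1+4\iota$ for each pair of prescribed points.
\begin{itemize}
\item Suppose that both points lie in the union of the small ball and one segment. Their data come from $\frac12S_j(\|w\|-z_0)_+^2$, whose gradient is $1$-Lipschitz, so \eqref{eq:wells} holds.
\item If both lie in the outer region, there is nothing to check. If exactly one does, their distance $d$ is at least $3r_0$. The left side of \eqref{eq:wells} is then at most $(r_0^2+r_0d)/2$. The right side is at least $(d^2-r_0^2)/4$, which is no smaller.
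\item Otherwise the points are $(z_0+s)\nu_S$ and $(z_0+s')\nu_{S'}$ with $S\ne S'$ and $s,s'\ge0$. Put $Y=(z_0+s)^2+(z_0+s')^2$. Expanding shows that the left side of \eqref{eq:wells} is at most $z_0(s+s')/2+\iota Y/2$. For $\iota\le1/4$, the right side is at least
\[
\frac{L(1-\iota)}4Y-\frac{1+\iota}{4L}(s^2+s'^2)\ge\frac{1+2\iota}4Y-\frac{s^2+s'^2}4\ge\frac{\iota Y}2+\frac{z_0(s+s')}2 .
\]
\end{itemize}
This proves the claim. Put $L'=L_2/(1+5\iota)$ and $\Phi_j=\frac{L'}2(\Phi_j^0+\Phi_j^{1/n})$. The gradient of $\Phi_j$ has Lipschitz constant at most $L_2-\iota L'$ everywhere, and at most $L_2/2$ on $\{\|w\|<1/n\}$. Also $\|\nabla\Phi_j\|\le4r_0L_2=L_1/2$ and $|\Phi_j(w)|\le L_2\|w\|^2/2$.

\medskip\noindent\textbf{The switches.} Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$, and put $\psi(z)=z\chi(z^2)$. Given a scale $d>0$, closed convex sets $Q_S$ at mutual distance at least $2d$, and unit vectors $e_S$, define
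\[
W_j(X,Y)=\sum_SS_j\,\chi\Big(\frac{\dist(X,Q_S)^2}{d^2}\Big)\,d\,\ip{Y}{e_S}\,\chi\Big(\frac{\|Y\|^2}{d^2}\Big).
\]
The terms have disjoint closed supports, and the squared distance to a convex set has a $2$-Lipschitz gradient. By scaling, there is an absolute constant $C_*\ge\sup|\psi'|$ such that $|W_j|\le d^2$, $\|\nabla W_j\|\le C_*d$, and $\nabla W_j$ is $C_*$-Lipschitz. We use two instances.
\begin{itemize}
\item $W_j^1(v,w)$ has $d=1/n$, $e_S=\nu_S$, and
\[
Q_S^1=\{v\in\R^K:\ S_lv_l\ge2/n\text{ if }S_l\ne0,\ \ v_l=0\text{ if }S_l=0\}.
\]
\item $W_j^2(w,\sigma_2)$ has $d=d_n:=(\log n)^5/\sqrt n$, $e_S=1\in\R$, and $Q_S^2=\{\omega\nu_S:\omega\ge2d_n\}$.
\end{itemize}

Let $a=L_1/4$ and $\kappa=\min\{L_2/16,a/12\}/C_*$. For $\theta=(v,w,\sigma)\in\R^K\times\R^K\times\R^2$ and $j=j(x)$, the network is
\[
f(x,\theta)=av_j+a\ip{\sigma}{h(x)}+\Phi_j(w)+\kappa W_j^1(v,w)+\kappa\iota W_j^2(w,\sigma_2).
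\]
It vanishes at $\theta=0$, and its gradient has norm at most $\sqrt3a+L_1/2+o(1)\le L_1$. On $\{\|w\|<1/n\}$, the local Lipschitz constant of the gradient is at most $L_2/2+2\kappa C_*\le L_2$. On $\{\|w\|>0.9/n\}$ the term $W_j^1$ vanishes, and the constant is at most $L_2-\iota L'+\iota\kappa C_*\le L_2$. These open sets cover the parameter space, so $f\in\F(L_1,L_2,R)$ for every $R$.

\subsection{The trajectory}

Put $s_n=(\log n)/\sqrt n$. Let $p=1+\varsigma h_1$ and $q=1-\varsigma h_1$, with $\varsigma=0$ in part (1) and $\varsigma=s_n$ in part (2). Define $\what\beta=\int h\,d(\what p-\what q)$ and $\what H=\int hh^\top d(\what p+\what q)$. By a union bound and Hoeffding's inequality, with probability $1-O(1/n)$ the training points lie in distinct cells and $\|\what\beta\|+\|\what H-2I\|=O(s_n)$. We work on this event, and let $S$ be the code with $S_{j(x_i)}=y_i$.

Let $\mathcal D$ be the set of parameters such that $v$ vanishes off the support of $S$, all $\tilde v_i:=ny_iv_{j(x_i)}$ are nonnegative, and $w=\omega\nu_S$ with $0\le\omega\le r_0$. Near $\mathcal D$, only the term indexed by $S$ can be nonzero in either switch. Indeed, every code $S'\ne S$ has a nonzero entry that differs from the corresponding entry of $S$, so $\dist(v,Q_{S'}^1)\ge2/n$ on $\mathcal D$. Likewise $\dist(w,Q_{S'}^2)^2\ge4(1-\iota)d_n^2$.

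Write $z=n\omega$, $\chi_1=\chi(n^2\dist(v,Q_S^1)^2)$ and $\chi_2=\chi((2-\omega/d_n)_+^2)$. On $\mathcal D$,
\begin{equation}\label{eq:U}
U_i:=y_if(x_i,\theta)=\frac{a\tilde v_i}{n}+ay_i\ip{\sigma}{h(x_i)}+P,
\end{equation}
where
\[
P=\frac{L'}4\big(\omega^2+(\omega-1/n)_+^2\big)+\frac{\kappa\chi_1\psi(z)}{n^2}+\kappa\iota d_n^2\chi_2\psi(\sigma_2/d_n)
\]
does not depend on $i$. Let $\overline U=\what T_{train}/2$ be the average of the $U_i$. The vector field of the flow is $\frac1n\sum_i(1-U_i)y_i\nabla f(x_i,\theta)$. On $\mathcal D$, its $v$ component vanishes off the support of $S$ and its $w$ component is parallel to $\nu_S$. In coordinates,
\begin{align}
\dot{\tilde v}_i&=a(1-U_i)+(1-\overline U)E_i,\label{eq:v}\\
\dot z&=(1-\overline U)\big[L'(z+(z-1)_+)+2\kappa\chi_1\psi'(z)+E\big],\label{eq:z}\\
\dot\sigma&=a(1-P)\what\beta-a^2\what H\sigma-\frac{a^2}{n^2}\sum_i\tilde v_iy_ih(x_i)+2(1-\overline U)\kappa\iota d_n\chi_2\psi'(\sigma_2/d_n)\,(0,1).\label{eq:sigma}
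\end{align}
The terms $E_i$ come from differentiating $\chi_1$, and $|E_i|\le2\kappa C_*$. The term $E$ comes from differentiating $\chi_2$. It vanishes for $\omega\le d_n$ and is at most $2\kappa C_*\iota nd_n$ in absolute value, so $|E|\le2\kappa C_*\iota z$.

Let $\omega_1=\min\{r_0,(2L_2)^{-1/2}\}$. Let $\tau$ be the first time at which $\omega=\omega_1$, or $\max_i|U_i|=1/2$, or $t=(\log n)/L_2$. While $\max_i|U_i|\le1/2$, equation \eqref{eq:v} gives $a/4\le\dot{\tilde v}_i\le2a$, and \eqref{eq:z} gives $\dot z\ge0$ at $z=0$. The locally Lipschitz vector field is thus tangent to the span of $\mathcal D$ and does not point outward on the faces $\tilde v_i=0$ and $\omega=0$. Hence the flow stays in $\mathcal D$ on $[0,\tau]$. We study the three blocks on this interval.

\medskip\noindent\textbf{The block $v$.} We have $0\le\tilde v_i=O(\log n)$. From time $8/a$ on, all $\tilde v_i$ are at least $2$, and so $\chi_1=1$.

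\medskip\noindent\textbf{The block $\sigma$.} In \eqref{eq:sigma} we have $\what H\succeq I$, and all other terms are $O(\iota d_n)$. Hence $\|\sigma\|=O(\iota d_n)$, and so $\psi'(\sigma_2/d_n)=1$. The equations become
\begin{equation}\label{eq:sigma2}
\dot\sigma_1=-2a^2\sigma_1+O(s_n),\qquad\dot\sigma_2=-2a^2\sigma_2+2(1-\overline U)\kappa\iota d_n\chi_2+O(s_n).
\end{equation}
By \eqref{eq:U}, $U_i=L'\omega^2/2+O(d_n)$. In particular $|U_i|\le1/4+o(1)$, so the second stopping condition is never met.

\medskip\noindent\textbf{The block $w$.} For $z\le1/2$, equation \eqref{eq:z} gives $\dot z\ge\kappa\chi_1$. For $1/2\le z\le1$ it gives $\dot z\ge\frac12(L'/2-2\kappa C_*)\ge L'/8$. So $z$ reaches $1$ in time $O(1)$. For $z\ge1$ we have $\psi'(z)=0$, and therefore
\[
\dot z=(1-\overline U)(1+O(\iota))L_2(2z-1),\qquad\frac1{1-\overline U}=1+O(z^2/n^2+d_n).
\]
The time at which $\|w\|$ reaches a given $\omega\in[1/n,\omega_1]$ is thus
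\begin{equation}\label{eq:clock}
O(1)+\int_1^{n\omega}\frac{1+O(\iota+z^2/n^2)}{L_2(2z-1)}\,dz=\frac{\log(n\omega)}{2L_2}+O(1).
\end{equation}
This is less than $(\log n)/L_2$. Hence $\tau$ is the time at which $\omega=\omega_1$.

\subsection{Conclusion}

\noindent\textbf{Part (1).} By \eqref{eq:clock}, $\tau=(\log n)/(2L_2)+O(1)$. At that time
\[
\what T_{train}=2\overline U=L_2\omega_1^2+o(1)=\min\{1/2,L_1^2/(64L_2)\}+o(1)>\epsilon .
\]

\noindent\textbf{Part (2).} The nonlinear terms have zero gradient at $\theta=0$, so
\[
K_0(x,x')=a^2\big(\mathbf 1\{j(x)=j(x')\}+\ip{h(x)}{h(x')}\big).
\]
Thus $f^*=s_nh_1$ is an eigenfunction for the largest eigenvalue $2a^2(1+1/K)$, and $\|f^*\|_2^2=2s_n^2$. For $1\le t\le(\log n)/(3L_2)$ we have $\Tb(t)\ge c(\log n)^2/n$ and $N(t)=O(\log n)$. So \eqref{eq:signal} holds for every fixed $\delta$ and all large $n$. Corollary \ref{cor:horizon}(2) shows that the power tends to $1$ in the first range.

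Now let $t$ lie in the second range. By \eqref{eq:clock}, $\omega$ reaches $2d_n$ at time $(\log n+10\log\log n)/(4L_2)+O(1)$. Hence $\chi_2=1$ on $[t-1,t]$, and \eqref{eq:sigma2} gives
\[
\sigma_2(t)\ge c\iota d_n=c(\log n)^4/\sqrt n,\qquad\sigma_1(t)=O(s_n).
\]
Again by \eqref{eq:clock}, $\omega(t)=O(n^{-1/3})$, so $|\Phi_j(w)|=O(n^{-2/3})$ for every cell $j$. The term $av_j$ and both switches are also $O(s_n)$. Therefore
\[
\what u(\cdot,t)=a\sigma_2(t)\,(h_2+e),\qquad\sup|e|=O\big((\log n)^{-3}\big).
\]
The positive factor $a\sigma_2(t)$ does not affect the $p$-value, so we drop it. Condition on the training set and multiply the statistic by $\sqrt n$. The contribution of $e$ to the observed statistic has mean $O(\sqrt ns_n\sup|e|)=o(1)$ and variance $o(1)$. Its contribution under a random split has mean zero and variance at most $4\sup|e|^2=o(1)$.

Under both $p$ and $q$, the variable $h_2(x)$ is a fair sign. Its contribution to the observed statistic therefore converges in law to $\mathcal N(0,2)$. By the central limit theorem for the hypergeometric distribution, its permutation law converges in probability to the same limit. The $p$-value is thus asymptotically uniform, and the power tends to $\alpha$. \qed

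\section{Helper Lemmas}

\begin{lemma}[Filter Bounds]\label{lem:filter}
Let $H,H'$ be positive semidefinite matrices with $\|H\|\le2L_1^2$. Put $H_t=H+I/t$ and $H'_t=H'+I/t$, and let $0\le s\le t$.
\begin{enumerate}
\item $H_t^{-1}\preceq g_t(H)$ and $g_s(H)\preceq2H_t^{-1}$.
\item The vector $y=\int_0^se^{-(s-z)H}F(z)\,dz$ satisfies both
\[
\|y\|_{H_t}\le2\Big(\int_0^s\|F\|^2\Big)^{1/2}\quad\text{and}\quad\|y\|_{H_t}\le4\log(e+tL_1^2)\sup_{z\le s}\|F(z)\|_{H_t^{-1}}.
\]
\item $\|H_t^{1/2}(g_t(H)-g_t(H'))(H'_t)^{1/2}\|\le10\,\|H_t^{-1/2}(H-H')(H'_t)^{-1/2}\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) follows from $g_s\le g_t$ and $x/(1+x)\le1-e^{-x}\le2x/(1+x)$ for $x\ge0$.

For the first bound in (2), apply Cauchy--Schwarz in each eigendirection and use $(\lambda+1/t)\int_0^se^{-2z\lambda}dz\le3/2$. For the second, integrate
\[
\|H_te^{-zH}\|\le1/t+\min\{2L_1^2,1/z\}
\]
over $[0,t]$. The integral is at most $2+\max\{0,\log(2tL_1^2)\}$.

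For (3), put $E=H-H'$. By Duhamel's formula, $g_t(H')-g_t(H)$ is the integral of $e^{-zH}Ee^{-z'H'}$ over the triangle $z,z'\ge0$, $z+z'\le t$. Splitting off the square $[0,t/2]^2$ turns this integral into
\[
g_{t/2}(H)Eg_{t/2}(H')+\int_{t/2}^t\Big(e^{-zH}Eg_{t-z}(H')+g_{t-z}(H)Ee^{-zH'}\Big)dz .
\]
We have $\|H_tg_s(H)\|\le2$ by (1), and $\|H_te^{-zH}\|\le3/t$ for $z\ge t/2$. The same bounds hold for $H'$. The three terms therefore contribute factors of at most $4$, $3$ and $3$.
\end{proof}

\begin{lemma}[Wells' Extension Theorem {\cite{Wel}; see \cite[Proposition 3.2 and Theorem 3.4]{ALM}}]\label{lem:wells}
Let $E\subseteq\R^K$, $F:E\to\R$, $\mathcal G:E\to\R^K$ and $L>0$. There is a function on $\R^K$ with $L$-Lipschitz gradient whose value and gradient on $E$ are $F$ and $\mathcal G$ if and only if, for all $w,w'\in E$,
\begin{equation}\label{eq:wells}
F(w')-F(w)-\tfrac12\ip{\mathcal G(w)+\mathcal G(w')}{w'-w}\le\frac L4\|w-w'\|^2-\frac1{4L}\|\mathcal G(w)-\mathcal G(w')\|^2 .
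\end{equation}
\end{lemma}

\subsection{Concentration Inequalities}

Besides the scalar inequalities of Hoeffding, Bernstein and McDiarmid, we use the following two results.

\begin{lemma}[Vector Hoeffding {\cite[Theorem 3.5]{Pin}}]\label{lem:pinelis}
Let $X_i$ be finitely many independent centered random vectors with $\|X_i\|\le d_i$. Then for $z\ge0$,
\[
\P\Big(\Big\|\sum_iX_i\Big\|\ge z\Big)\le2\exp\Big(-\frac{z^2}{2\sum_id_i^2}\Big).
\]
\end{lemma}

\begin{lemma}[Intrinsic Matrix Bernstein {\cite[Theorem 7.7.1]{Tro}}]\label{lem:bern}
Let $X_i$ be finitely many independent centered symmetric random matrices with $\|X_i\|\le L$ and $\sum_i\E X_i^2\preceq V\ne0$. Then for $z\ge\|V\|^{1/2}+L/3$,
\[
\P\Big(\Big\|\sum_iX_i\Big\|\ge z\Big)\le\frac{8\tr V}{\|V\|}\exp\Big(-\frac{z^2/2}{\|V\|+Lz/3}\Big).
\]
\end{lemma}

\end{document}
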